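\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cT}{{\cal T}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}

\title{How Much Independence Does the\\ Instrumental Variable Model Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note weakens the hypotheses in the characterization of the Instrumental Variable (IV) model due to \citet{rr14,rr24} and, for categorical variables, \citet{song}. Suppose that the instrument has $K$ levels and the treatment has $m$. We show that if the instrument is independent of the potential outcomes taken only $O(\sqrt{Km})$ at a time, then the identified set for their marginal distributions is \emph{exactly} the set obtained under randomization. The rate $\sqrt m$ is optimal for every fixed $K\ge3$, whereas for $K=2$ two at a time is enough. Theorem \ref{thm:main} proves this more generally for joint distributions within blocks of treatments. We then determine which independence assumptions give the known inequalities for the full joint distribution. For binary treatment and response we also find the sharp inequalities that replace them under weaker assumptions.

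\section{IV Models and Orders of Independence}

The instrument $Z$ takes values in $\{1,\ldots,K\}$, the treatment $X$ in $\{0,\ldots,m-1\}$, and the response $Y$ in a finite set containing $0$ and $1$. Here $K,m\ge2$, and $P(Z)$ is any fixed positive distribution. Individual level exclusion and consistency are maintained, so that $Y=Y(X)$, and $X=X(Z)$ whenever the counterfactuals $X(z)$ are posited. For a set $B$ of treatments we write $Y(B)=(Y(x):x\in B)$, and $Y(\cdot)$ is the vector of all potential outcomes. The same notation is used for $X$.

Let $\cB=\{B_1,\ldots,B_\ell\}$ be a partition of the treatments into blocks, and let $1\le s\le\ell$. Five conditions will be compared:
\begin{itemize}\itemsep2pt
\item[(i)] $Z\ind Y(\cdot),X(\cdot)$;
\item[(ii)] $Z\ind Y(\cdot)$;
\item[(iii)] $Z\ind X(z),Y(x)$, for each $z$ and $x$;
\item[(iv)] for some $U$, we have $U\ind Z$ and $Y(x)\ind X,Z\mid U$ for each $x$;
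\item[(v)] $Z\ind Y(B_{j_1}),\ldots,Y(B_{j_s})$, for each choice of $s$ blocks.
\end{itemize}
Let $M_1,\ldots,M_5$ be the corresponding sets of distributions of $(Z,X,Y(\cdot))$, and let $\phi$ send such a distribution to the pair $\big(P(Y(\cdot)),P(X,Y\mid Z)\big)$.

Conditions (i)--(iv) are those of Richardson and Robins. Let $\cT$ be the set of pairs for which
\begin{equation}\label{eq:T}
P\big(Y(x)\in V_x\text{ for all }x\big)\;\le\;\sum_x P(X=x,\,Y\in V_x\mid Z=z)
\end{equation}
for all $z$ and all sets of responses $V_0,\ldots,V_{m-1}$. Then
\begin{equation}\label{eq:known}
\phi(M_1)=\phi(M_2)=\phi(M_3)=\phi(M_4)=\cT .
\end{equation}
This is Theorem 1 of \citet{rr24} when $X$ and $Y$ are binary, and it is contained in Theorem 1 of \citet{song} in general. For binary $X$ and $Z$, \citet{bou} give explicit bounds under (i) and (ii) for any finite response.

Condition (v) will be called \emph{independence of order $s$}. Like (ii), it involves neither a latent variable nor counterfactuals for $X$. When the blocks are single treatments, order $m$ is (ii) and order $1$ is the marginal independence behind the bounds of \citet{robins89} and \citet{manski}. It is known that these two extremes give different bounds; see \citet{bp}, \citet{kitagawa} and the review by \citet{swanson}. Our question is at which order the difference disappears.

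The Chebyshev estimates that we use come from work on approximate inclusion--exclusion and on polynomials approximating the OR function \citep{ln,kls,bcwz,dewolf}. Applied directly, these give only approximate conclusions. The exact conclusion comes from Lemma \ref{lem:sandwich}, which shows that the approximation error can always be absorbed by the slack in a valid IV inequality.

\section{Characterization under Independence of Low Order}

Define
\[
\phi_\cB:\;P(Z,X,Y(\cdot))\;\mapsto\;\big(P(Y(B_1)),\ldots,P(Y(B_\ell)),\,P(X,Y\mid Z)\big).
\]
Let $\cT_\cB$ be obtained from $\cT$ by marginalizing $P(Y(\cdot))$ to each block. By (\ref{eq:known}), each of (i)--(iv) has image $\cT_\cB$ under $\phi_\cB$.

\begin{theorem}\label{thm:main}
Let $\cB$ be any partition of the treatments into $\ell$ blocks, and let $M_5$ be the model defined by independence of order $s$.
\begin{itemize}\itemsep2pt
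\item[\rm(a)] If $s\ge\min\{\ell,\;\pi\sqrt{K\ell}+4K\}$, then $\phi_\cB(M_5)=\cT_\cB$.
\item[\rm(b)] If $K=2$ and $s\ge2$, then $\phi_\cB(M_5)=\cT_\cB$.
\item[\rm(c)] If $K\ge3$ and $s\le\sqrt\ell/6$, then $\phi_\cB(M_5)\supsetneq\cT_\cB$.
\end{itemize}
\end{theorem}

With one block, part (a) is the known characterization under (ii). With $m$ blocks it says that order $\pi\sqrt{Km}+4K$ gives the same testable implications as randomization, and the same sharp bounds on every functional of the $m$ marginals. Such functionals include average effects, quantile contrasts and any summary of the dose--response curve. By taking one block of size $j$ and leaving the others single, one may add the joint distribution of $j$ chosen potential outcomes. This requires at most $j$ more variables in each independence statement. None of the thresholds depends on the number of response levels.

The proof rests on two lemmas. Say that a function of $y=(y_0,\ldots,y_{m-1})$ has \emph{order} at most $s$ if it is a sum of functions that each depend on at most $s$ coordinates. Orders add under multiplication. In particular, a polynomial of degree $k$ in a count $\sum_x\one\{y_x\in V_x\}$ has order at most $k$. Under (v) with singleton blocks,
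\begin{equation}\label{eq:transfer}
E[f(Y(\cdot))\mid Z=z]=E[f(Y(\cdot))]\quad\text{for all $f$ of order at most $s$.}
\end{equation}

The first lemma is a version, with explicit constants, of a standard construction \citep{kls,bcwz}.

\begin{lemma}\label{lem:cheb}
For integers $1\le L<m$ and $d\ge1$ there is a polynomial $R$, of degree at most $\frac\pi2\sqrt{Lm}-\frac\pi4\sqrt m+L+d$, such that
\[
R(0)=1,\qquad R(1)=\cdots=R(L)=0,\qquad |R(t)|\le2e^{-2d\sqrt{L/m}}\ \text{ on }[L,m].
\]
\end{lemma}

\noindent{\it Proof:} Let $T_k$ be the Chebyshev polynomial of degree $k$. For $1\le j\le L$ put $d_j=\lceil\frac\pi4\sqrt{m/j}\rceil$ and $\sigma_j=\sin^2(\pi/(4d_j))$, so that $\sigma_j\le j/m$. The polynomial $T_{d_j}(1-2\sigma_jt/j)$ has absolute value at most $1$ on $[0,m]$. It equals $1$ at $t=0$ and $\cos(\pi/2)=0$ at $t=j$. Take
\[
R(t)=\frac{T_d\big((m+L-2t)/(m-L)\big)}{T_d\big((m+L)/(m-L)\big)}\;\prod_{j=1}^LT_{d_j}(1-2\sigma_jt/j).
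\]
The numerator of the fraction is bounded by $1$ on $[L,m]$. The denominator is $(w^d+w^{-d})/2$, where $w=(1+\sqrt{L/m})/(1-\sqrt{L/m})\ge e^{2\sqrt{L/m}}$. The degree bound follows from $\sum_{j\le L}j^{-1/2}\le2\sqrt L-1$.\hfill$\Box$

\begin{lemma}\label{lem:sandwich}
Let $2\le K<m$, and let each $y_x$ range over a finite set. Given real functions $h_z$ and $g_x$ and a constant $c$, put
\[
F_z(y)=\max_xh_z(x,y_x),\qquad G(y)=c+\sum_xg_x(y_x).
\]
Suppose that $\sum_{z=1}^KF_z\le G$ everywhere. Then there are functions $f_1,\ldots,f_K$ of order at most $\pi\sqrt{Km}+4K$ such that, everywhere,
\[
F_z\le f_z\quad\text{for each }z,\qquad\text{and}\qquad\sum_zf_z\le G .
\]
\end{lemma}

\noindent{\it Proof:} By changing $c$ we may assume that $\min_bg_x(b)=0$ for every $x$. For each $z$, rank the treatments by the score
\[
H_z(x)=\max_b\,\{h_z(x,b)-g_x(b)\},
\]
breaking ties arbitrarily. Let $A_z$ be the $K-1$ treatments ranked highest, and let $\theta_z$ be the $K$th largest score. Thus at least $K$ treatments have $H_z(x)\ge\theta_z$, while
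\begin{equation}\label{eq:dominate}
h_z(x,b)\le\theta_z+g_x(b)\qquad\text{for all }x\notin A_z\text{ and all }b.
\end{equation}
Put $\bar F_z=\max\{F_z,\theta_z\}$ and, for $t>0$, $N_t(y)=\#\{x:g_x(y_x)>t\}$.

We claim that the assumed inequality implies the stronger one
\begin{equation}\label{eq:slack}
\sum_z\bar F_z(y)+\int_0^\infty(N_t(y)-K)^+\,dt\;\le\;G(y).
\end{equation}
Fix $y$ and let $I=\{z:F_z(y)\ge\theta_z\}$. For $z\in I$ choose $x_z$ attaining $F_z(y)$, and let $D=\{x_z:z\in I\}$. For each $z\notin I$ in turn, choose a treatment $x_z$ with $H_z(x_z)\ge\theta_z$ that differs from all earlier choices. This is possible because there are at most $K-1$ earlier choices.

Define $y'$ as follows. On $D$ it agrees with $y$. At $x_z$, for $z\notin I$, it takes a value attaining $H_z(x_z)$. At every other $x$ it takes a value where $g_x$ vanishes. The assumed inequality at $y'$ gives
\[
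\sum_{z\in I}F_z(y)+\sum_{z\notin I}h_z(x_z,y'_{x_z})\;\le\;c+\sum_{x\in D}g_x(y_x)+\sum_{z\notin I}g_{x_z}(y'_{x_z}).
\]
Hence $\sum_z\bar F_z(y)\le c+\sum_{x\in D}g_x(y_x)$. Since $|D|\le K$, we also have
\[
\sum_{x\notin D}g_x(y_x)=\int_0^\infty\#\{x\notin D:g_x(y_x)>t\}\,dt\;\ge\;\int_0^\infty(N_t(y)-K)^+\,dt.
\]
These two facts prove (\ref{eq:slack}).

Next take $R$ from Lemma \ref{lem:cheb} with $L=K$ and $d=\lceil\frac12\log(2K)\sqrt{m/K}\rceil$, so that $|R|\le1/K$ on $[K,m]$. Let $q(n)=1+(n-1)R(n)^2$. Then $q(0)=0$ and $q(1)=\cdots=q(K)=1$. As $n-1\le K(n-K)$ when $n\ge K+1$,
\begin{equation}\label{eq:q}
0\;\le\;q(n)-\one\{n\ge1\}\;\le\;(n-K)^+/K,\qquad n=0,\ldots,m.
\end{equation}
Because $\log(2K)\le\frac\pi2\sqrt K$, we have $2d\le\frac\pi2\sqrt m+2$. The degree of $q$ is therefore at most $\pi\sqrt{Km}+2K+3$.

Finally, define
\begin{align*}
a_{z,t}(y)&=\one\{h_z(x,y_x)\le\theta_z+t\text{ for all }x\in A_z\},\\
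n_{z,t}(y)&=\#\{x\notin A_z:h_z(x,y_x)>\theta_z+t\},\\
f_z&=\theta_z+\int_0^\infty\big[\,1-a_{z,t}+a_{z,t}\,q(n_{z,t})\,\big]\,dt .
\end{align*}
The integrand is a step function of $t$ that vanishes for large $t$. So $f_z$ is a finite linear combination of functions of order at most $K-1+\deg q\le\pi\sqrt{Km}+4K$. If $q(n)$ is replaced by $\one\{n\ge1\}$, the same formula gives $\bar F_z$. Moreover $n_{z,t}\le N_t$ by (\ref{eq:dominate}). It follows from (\ref{eq:q}) that
\[
F_z\;\le\;\bar F_z\;\le\;f_z\;\le\;\bar F_z+\frac1K\int_0^\infty(N_t-K)^+\,dt .
\]
Now sum over $z$ and apply (\ref{eq:slack}).\hfill$\Box$

\bigskip

\noindent{\it Proof:} (Theorem \ref{thm:main})\par
\noindent Since $M_1\subseteq M_5$, we always have $\cT_\cB=\phi_\cB(M_1)\subseteq\phi_\cB(M_5)$. Steps (1)--(3) give the reverse inclusion in cases (a) and (b), and step (4) proves (c). In steps (2) and (3) each potential outcome may have its own finite state space.

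\subsection*{(1) Reduction to singleton blocks}

Take $P\in M_5$. Let $X^*$ be the index of the block containing $X$, and put $Y^*(j)=Y(B_j)$ and $Y^*=Y^*(X^*)$. The starred system has $\ell$ treatments and obeys (v) with singleton blocks. Suppose that the result holds for such systems. Then there are variables $X^*(\cdot),Y^*(\cdot)$ obeying (i) that reproduce each $P(Y(B_j))$ and $P(X^*,Y^*\mid Z)$. Using new independent randomness, draw $X(z)$ from $P(X\mid X^*,Y^*,Z=z)$, evaluated at $X^*(z)$ and $Y^*(X^*(z))$. The resulting system obeys (i). It reproduces $P(X,Y\mid Z)$ because $Y$ is the coordinate of $Y^*$ indexed by $X$. So for (a) and (b) we may take $\ell=m$.

\subsection*{(2) Proof of (a)}

If $s=m$, then (v) is (ii) and (\ref{eq:known}) applies. Otherwise $\pi\sqrt{Km}+4K\le s<m$, and in particular $K<m$.

The set $\phi_\cB(M_1)$ is the convex hull of the finitely many points at which $X(\cdot)$ and $Y(\cdot)$ are constant. It is thus enough to show that each linear inequality
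\begin{equation}\label{eq:valid}
\sum_zE[h_z(X,Y)\mid Z=z]\;\le\;c+\sum_xE[g_x(Y(x))]
\end{equation}
that is valid on $M_1$ is valid on $M_5$. Validity for all constant $X(\cdot)$ and $Y(\cdot)$ is exactly the hypothesis of Lemma \ref{lem:sandwich}. With $f_z$ from that lemma, every $P\in M_5$ satisfies
\begin{align*}
\sum_zE[h_z(X,Y)\mid Z=z]&\le\sum_zE[f_z(Y(\cdot))\mid Z=z]\\
&=E\Big[\sum_zf_z(Y(\cdot))\Big]\;\le\;E[G(Y(\cdot))].
\end{align*}
The first step uses consistency and $F_z\le f_z$, and the second is (\ref{eq:transfer}). This is (\ref{eq:valid}).\hfill$\Box$

\subsection*{(3) Proof of (b)}

Write $p_z(x,b)=P(X=x,Y=b\mid Z=z)$ and $\rho(x,b)=P(Y(x)=b)$, and let $\lambda=(p_1+p_2-\rho)^+$. We show that order $2$ implies
\begin{gather}
\rho\ge\max\{p_1,p_2\},\label{eq:two-a}\\
\sum_b\max\{p_1,p_2\}(x,b)+\sum_{x'\ne x}\sum_b\lambda(x',b)\le1\quad\text{for each }x,\label{eq:two-b}
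\end{gather}
and that these in turn imply membership of $\phi_\cB(M_1)$. For $m=2$ they are a form of the identification region of \citet{kitagawa}.

Inequality (\ref{eq:two-a}) follows from $Z\ind Y(x)$ and consistency. For (\ref{eq:two-b}), fix $x$. Put $V_{x'}=\{b:\lambda(x',b)>0\}$ and $W=\{b:p_1(x,b)\ge p_2(x,b)\}$, and let
\[
N=\sum_{x'\ne x}\one\{Y(x')\in V_{x'}\},\qquad J=\one\{Y(x)\in W\}.
\]
By consistency,
\begin{align*}
\one\{X\ne x,\,Y\in V_X\}+\one\{X=x,\,Y\in W\}&\le J+(1-J)N,\\
\one\{X\ne x,\,Y\in V_X\}+\one\{X=x,\,Y\notin W\}&\le(1-J)+JN.
\end{align*}
The right-hand sides have order at most $2$, and their sum is $1+N$. Take expectations given $Z=1$ in the first line and given $Z=2$ in the second. Adding, and using (\ref{eq:transfer}), gives (\ref{eq:two-b}).

Conversely, assume (\ref{eq:two-a}) and (\ref{eq:two-b}). The first gives $\lambda\le\min\{p_1,p_2\}$. For any $\kappa$ with $\lambda\le\kappa\le\min\{p_1,p_2\}$, the measures $p_1-\kappa$ and $p_2-\kappa$ have the same total mass, say $\gamma$. Put $\alpha_x=\sum_b(p_1+p_2-2\kappa)(x,b)$, so that $\sum_x\alpha_x=2\gamma$.

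We can choose $\kappa$ so that every $\alpha_x\le\gamma$. Start from $\kappa=\lambda$. If some $\alpha_x>\gamma$, increase $\kappa(x,\cdot)$ continuously towards $\min\{p_1,p_2\}(x,\cdot)$. At the end of this path $\alpha_x\le\gamma$, by (\ref{eq:two-b}). Stop at a point where $\alpha_x=\gamma$. The remaining $\alpha_{x'}$ then sum to $\gamma$, so none exceeds $\gamma$.

The inequalities $\alpha_x\le\gamma$ are the Hall--Strassen conditions \citep{strassen} for a coupling of $p_1-\kappa$ and $p_2-\kappa$ under which the two treatments always differ. Add the mass $\kappa$ on the diagonal. This gives a coupling $(X(1),b_1),(X(2),b_2)$ of $p_1$ and $p_2$ in which $b_1=b_2$ whenever $X(1)=X(2)$. Set $Y(X(z))=b_z$ for $z=1,2$. So far $Y(x)$ has been assigned the value $b$ with probability $(p_1+p_2-\kappa)(x,b)\le\rho(x,b)$. When $Y(x)$ is unassigned, draw it with probabilities proportional to $(\rho-p_1-p_2+\kappa)(x,\cdot)$. With an independent $Z$, this system obeys (i) and reproduces $p_1$, $p_2$ and $\rho$.\hfill$\Box$

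\subsection*{(4) Proof of (c)}

Let $n=12s^2$, so that $3n\le\ell$. Choose $3n$ treatments from distinct blocks and split them into three groups of size $n$. Their potential outcomes will be binary, and all other potential outcomes will be $0$. We identify a value $y$ of $Y(\cdot)$ with the set of treatments at which it equals $1$. For $z=1,2,3$, let $C_z$ be the union of the two groups other than group $z$, and put $C=C_1\cup C_2$. Define
\[
F_z(y)=\one\{y\cap C_z\ne\emptyset\},\qquad\sigma(y)=1+|y|-\sum_{z=1}^3F_z(y),\qquad y\subseteq C.
\]
Then $\sigma=1$ on the empty set and on pairs within a group. Also $\sigma=0$ on singletons and on the other pairs, and $0\le\sigma(y)\le|y|-1$ for every non-empty $y$. Since $\sigma\ge0$, every distribution in $M_1$ satisfies
\begin{equation}\label{eq:triangle}
\sum_{z=1}^3P(X\in C_z,\,Y=1\mid Z=z)\;\le\;1+\sum_{x\in C}P(Y(x)=1).
\end{equation}
We construct a member of $M_5$ that violates this.

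Appendix \ref{app:psi} gives a function $\psi$ on $\{0,\ldots,2n\}$ such that $\sum_t\psi(t)r(t)=0$ for every polynomial $r$ of degree at most $s$, and
\begin{equation}\label{eq:psi}
\psi(0)=1,\qquad0<\psi(2)<1.2,\qquad\sum_{t\ge3}(t-1)|\psi(t)|<0.3 .
\end{equation}
Let $\delta_z(y)=\psi(|y|)/\binom{2n}{|y|}$ for $y\subseteq C_z$, and $\delta_z(y)=0$ otherwise. For $A\subseteq C_z$ with $|A|\le s$,
\[
\sum_{y\supseteq A}\delta_z(y)=\sum_t\psi(t)\binom t{|A|}\Big/\binom{2n}{|A|}=0 .
\]
The sum on the left also vanishes if $A\not\subseteq C_z$. So $\delta_z$ annihilates every function of order at most $s$. In particular it has total mass zero, whence $\sum_yF_z(y)\delta_z(y)=-\psi(0)=-1$.

Let $\nu=\max\{0,\delta_1,\delta_2,\delta_3\}$ pointwise, with total mass $|\nu|$. Given $Z=z\le3$, let $Y(\cdot)$ have distribution $(\nu-\delta_z)/|\nu|$. Let $X$ be a treatment in $C_z$, chosen to have response $1$ whenever this is possible. Any further arms are copies of arm $1$. In every arm the margins of $Y(\cdot)$ on $s$ coordinates are those of $\nu/|\nu|$, so (v) holds. The left side of (\ref{eq:triangle}) minus the right side is $\big(3-\sum_y\sigma(y)\nu(y)\big)/|\nu|$. This is positive, because
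\[
\sum_y\sigma(y)\nu(y)\;\le\;1+\psi(2)\,\frac{3\binom n2}{\binom{2n}2}+3\sum_{t\ge3}(t-1)|\psi(t)|\;<\;1+0.9+0.9 .
\]
This completes the proof of Theorem \ref{thm:main}.\hfill$\Box$

\subsection{Real responses and overlapping margins}

Under the conditions of (a) or (b), the equality $\phi_\cB(M_5)=\phi_\cB(M_1)$ also holds for a real-valued response. Round the potential outcomes to a sequence of finite grids, so that the rounded values converge pointwise. Rounding preserves (v). For each grid, Theorem \ref{thm:main} supplies a distribution of $(X(\cdot),Y(\cdot))$ that matches the rounded system. The sequence is tight, as its block margins converge weakly. Any weak limit has the required block margins. It also gives the required observed distribution, since $(X(z),Y(X(z)))$ is a continuous function of $(X(\cdot),Y(\cdot))$.

It matters that the blocks are disjoint. To obtain the identified set for all bivariate margins simultaneously, order at least $m/2$ is needed, even when $K=2$. Let $m=2k$ and split the treatments into halves $C_1$ and $C_2$. Given $Z=z$, let $Y(\cdot)$ be uniform over the odd subsets of $C_z$ together with the non-empty even subsets of $C_{3-z}$. Choose $X\in C_z$ as in step (4). The odd and the even subsets of a $k$-set have equal margins on any $k-1$ coordinates, so independence of order $k-1$ holds. For both values of $z$,
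\[
P(X\in C_z,Y=1\mid Z=z)=2^{k-1}/(2^k-1)>1/2 .
\]
Yet $P(Y(x)=Y(x')=1)=0$ for all $x\in C_1$ and $x'\in C_2$. Under (i) this would force the two probabilities to sum to at most $1$.

\section{Characterization of the Full Joint Distribution}

We now turn to $P(Y(\cdot))$ itself, and allow any assumption of the same form as (i)--(iii). Let $\cA$ be a family of subsets of the counterfactuals $X(z)$ and $Y(x)$, closed under taking subsets. Let $M_\cA$ be the set of distributions of $(Z,X,Y(\cdot))$ that can arise when $Z\ind A$ for every $A\in\cA$.

\begin{theorem}\label{thm:full}
{\rm(a)} We have $\phi(M_\cA)=\cT$ if and only if $\cA$ contains the set in {\rm(ii)} or all of the pairs in {\rm(iii)}.

{\rm(b)} Under independence of order $s<m$ with singleton blocks, no inequality {\rm(\ref{eq:T})} is violated by more than $4\exp(-2\lfloor s^2/(25m)\rfloor)$. A violation of at least $\frac13\exp(-c_0s^2/m)$ is possible, where $c_0$ is an absolute constant.
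\end{theorem}

Thus (ii) and (iii) are the only minimal assumptions of this form that give (\ref{eq:T}) exactly. To obtain it within $\varepsilon$, independence of order $O(\sqrt{m\log(2/\varepsilon)})$ is enough. Part (b) is a direct application of approximate inclusion--exclusion.

\medskip

\noindent{\it Proof:} (a) In either of the two cases $M_\cA$ contains $M_1$ and is contained in $M_2$ or $M_3$, so (\ref{eq:known}) applies.

Otherwise, after relabelling, $\cA$ contains neither $Y(\cdot)$ nor $\{X(1),Y(0)\}$. Let $Y(1),\ldots,Y(m-1)$ be independent fair bits, independent of $Z$, and put
\[
Y(0)=Y(1)+\cdots+Y(m-1)+\one\{Z=1\}\pmod2 .
\]
Let $X(1)$ be the least $x\ge1$ with $Y(x)=1$, or $0$ if there is none. Let $X(z)=0$ for $z\ne1$. Take $A\in\cA$. If $Y(0)\notin A$, then the variables in $A$ are functions of $Y(1),\ldots,Y(m-1)$. If $Y(0)\in A$, then $A$ omits $X(1)$ and some $Y(x)$, so given $Z$ it consists of constants and independent fair bits. In both cases $Z\ind A$. However, $Y=1$ whenever $Z=1$, while $P(Y(\cdot)=0)=2^{1-m}P(Z\ne1)>0$. This violates (\ref{eq:T}) with $z=1$ and every $V_x=\{0\}$.

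(b) Let $L=\lfloor s^2/(25m)\rfloor$. The upper bound is trivial if $L=0$. Otherwise, Lemma \ref{lem:cheb} with $d=\lceil\sqrt{Lm}\rceil$ gives $R$ of degree at most $5\sqrt{Lm}\le s$. If $N=\#\{x:Y(x)\notin V_x\}$, then $|R(N)-\one\{N=0\}|\le2e^{-2L}$. By (\ref{eq:transfer}) and consistency,
\[
P(N=0)\le P(N=0\mid Z=z)+4e^{-2L}\le P(Y\in V_X\mid Z=z)+4e^{-2L}.
\]

For the lower bound, let $\eta$ be the least uniform error with which a polynomial of degree $s$ approximates $\one\{y=0\}$ on $\{0,1\}^m$. Such polynomials are orthogonal to $(-1)^{\sum y_x}$, so $\eta\ge2^{-m}$. For $\varepsilon\in[2^{-m},1/3]$, error $\varepsilon$ requires degree $\Omega(\sqrt{m\log(1/\varepsilon)})$; see \citet{bcwz} and \citet[Theorem 1]{dewolf}. Hence $\eta\ge\frac13\exp(-c_0s^2/m)$.

By linear programming duality there is a signed measure $\xi$, with $\sum_y|\xi(y)|=1$ and $\xi(0)=\eta$, that annihilates all polynomials of degree at most $s$. Choose $z$ with $P(Z=z)\le1/2$. Give $Y(\cdot)$ the distribution $2\xi^-$ in arm $z$ and $2\xi^+$ in the other arms. In arm $z$ some treatment always has response $1$; let $X$ be such a treatment. With every $V_x=\{0\}$, the right side of (\ref{eq:T}) is $0$ and the left side is $2\eta P(Z\ne z)\ge\eta$.\hfill$\Box$

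\subsection{Binary treatment and response}

Let $X$ and $Y$ now be binary. Call $\cA$ \emph{balanced} if it contains $\{Y(0)\}$ and $\{Y(1)\}$ and, for each $z$, it contains both or neither of $\{X(z),Y(0)\}$ and $\{X(z),Y(1)\}$. Let $S$ be the set of levels $z$ for which it contains both. Marginal independence has $S=\emptyset$, and (iii) has $S=\{1,\ldots,K\}$. Families that contain $\{Y(0),Y(1)\}$ are covered by (\ref{eq:known}). The next result covers all other balanced families.

\begin{theorem}\label{thm:binary}
Let $\cA$ be balanced, with $\{Y(0),Y(1)\}\notin\cA$. A distribution of $(Z,X,Y(0),Y(1))$ belongs to $M_\cA$ if and only if $Z\ind Y(0)$, $Z\ind Y(1)$, and
\begin{multline}\label{eq:cond}
P(Y(0)=y,Y(1)=\tilde y\mid Z=w)\\
\le P(X=0,Y=y\mid Z=z)+P(X=1,Y=\tilde y\mid Z=z)
\end{multline}
for all $y,\tilde y$, all levels $w$, and all $z\in S$. Furthermore, $M_3=M_4$.
\end{theorem}

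\noindent{\it Proof:} We begin with necessity. The event on the left of (\ref{eq:cond}) is contained in
\[
\{X(z)=0,Y(0)=y\}\cup\{X(z)=1,Y(1)=\tilde y\}.
\]
For $z\in S$, each of these two events has the same probability in arms $w$ and $z$. This proves (\ref{eq:cond}) under $\cA$. Under (iv) we have $Z\ind Y(x)$, and
\begin{align*}
P(Y(0)=y,Y(1)=\tilde y\mid U,Z=w)&\le\min\{P(Y(0)=y\mid U),\,P(Y(1)=\tilde y\mid U)\}\\
&\le P(X=0\mid U,Z=z)\,P(Y(0)=y\mid U)\\
&\qquad+P(X=1\mid U,Z=z)\,P(Y(1)=\tilde y\mid U).
\end{align*}
Averaging over $U$ gives (\ref{eq:cond}) for every $z$.

For sufficiency we construct a variable $U$ with the five states $00,01,10,11,*$. Put $t_w=P(Y(0)=Y(1)=1\mid Z=w)$, with minimum $t^-$ and maximum $t^+$ over $w$. Let $\mu_t$ be the distribution of $(Y(0),Y(1))$ with the given marginals and mass $t$ at $11$. Raising $t$ adds equal mass to $00$ and $11$, and removes that mass from each of $01$ and $10$.

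In arm $w$, assign $U=*$ to mass $t_w-t^-$ from each of the cells $00$ and $11$, and to mass $t^+-t_w$ from each of $01$ and $10$. Elsewhere set $U=(Y(0),Y(1))$. The four states other than $*$ then have probabilities
\[
\mu_{t^-}(00),\quad\mu_{t^+}(01),\quad\mu_{t^+}(10),\quad\mu_{t^-}(11).
\]
These are non-negative and do not depend on $w$, so $U\ind Z$. Given $U=*$ and $Z$, each $Y(x)$ is a fair bit. Hence $Y(x)\ind Z\mid U$.

For $z\in S$ we must also specify how the mass assigned to $*$ is divided between the two treatments. Write $Q(x,y\tilde y)=P(X=x,Y(0)=y,Y(1)=\tilde y\mid Z=z)$. We claim that
\begin{align*}
\sum_x\min\{Q(x,00),Q(x,11)\}&\ge t_z-t^-,\\
\sum_x\min\{Q(x,01),Q(x,10)\}&\ge t^+-t_z .
\end{align*}
The first sum is the least of four quantities. Two are $\mu_{t_z}(00)$ and $\mu_{t_z}(11)$, which are at least $t_z-t^-$ because $\mu_{t^-}\ge0$. The others are $Q(0,00)+Q(1,11)$ and $Q(0,11)+Q(1,00)$. Taking $w$ with $t_w=t^-$ in (\ref{eq:cond}) gives
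\begin{align*}
\mu_{t^-}(01)&\le\mu_{t_z}(01)+Q(0,00)+Q(1,11),\\
\mu_{t^-}(10)&\le\mu_{t_z}(10)+Q(0,11)+Q(1,00),
\end{align*}
so these too are at least $t_z-t^-$. The second claim is the first with the two values of $Y(1)$ interchanged.

In arm $z\in S$ we may therefore arrange that, within each treatment group, $*$ receives equal mass from $00$ and $11$, and equal mass from $01$ and $10$. Then
\begin{equation}\label{eq:local}
Y(x)\ind X\mid U,\,Z=z\qquad\text{for }z\in S,\ x\in\{0,1\}.
\end{equation}
When $S$ contains every level, this $U$ satisfies (iv).

Finally put $X(Z)=X$. For each $z\ne Z$, draw $X(z)$ from $P(X\mid U,Z=z)$, independently of everything else given $U$. Conditionally on $(U,Z)$, the vector $X(\cdot)$ has a product distribution that does not depend on $Z$. By (\ref{eq:local}), the same is true of $(X(S),Y(x))$ for each $x$. Thus $Z$ is independent of each of $X(\cdot)$, $(X(S),Y(0))$ and $(X(S),Y(1))$. Every member of $\cA$ lies within one of these three sets, so the distribution is in $M_\cA$. We have also shown that $M_3$ and $M_4$ are described by the same conditions.\hfill$\Box$

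\section{Bounds in the Binary Models}

Following \citet{rr24}, let $\pi_x=P(Y(x)=1)$ and $\pi_{AR}=P(Y(0)=Y(1)=1)$. These three numbers determine $P(Y(0),Y(1))$. Recall that $p_z(x,b)=P(X=x,Y=b\mid Z=z)$, and put $e_z=P(Y=1\mid Z=z)$ and $v_z=P(Y=X\mid Z=z)$. Define
\begin{align*}
\lo_z&=\max\{0,\;\pi_0+\pi_1-1,\;\pi_0+v_z-1,\;\pi_1-v_z\},\\
\up_z&=\min\{\pi_0,\;\pi_1,\;e_z,\;\pi_0+\pi_1-e_z\}.
\end{align*}

\begin{theorem}\label{thm:bounds}
For $\cA$ as in Theorem {\rm\ref{thm:binary}}, the set $\phi(M_\cA)$ is described by three groups of inequalities. First, for all $x$ and $z$,
\begin{equation}\label{eq:natural}
p_z(x,1)\le\pi_x\le1-p_z(x,0).
\end{equation}
Second, for all $z\ne w$ of which at least one is in $S$,
\begin{equation}\label{eq:pairs}
e_w-v_z\le\pi_0\le1+e_w-v_z,\qquad e_w+v_z-1\le\pi_1\le e_w+v_z .
\end{equation}
Third,
\begin{equation}\label{eq:AR}
\sum_wP(Z=w)\max_{z\in S\cup\{w\}}\lo_z\;\le\;\pi_{AR}\;\le\;\sum_wP(Z=w)\min_{z\in S\cup\{w\}}\up_z .
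\end{equation}
The identified set for $(\pi_0,\pi_1)$ is the rectangle given by {\rm(\ref{eq:natural})} and {\rm(\ref{eq:pairs})}. It agrees with the identified set under {\rm(i)}, for every observed distribution, if and only if $|S|\ge K-1$.
\end{theorem}

\noindent{\it Proof:} Apply (\ref{eq:known}) to a single arm $w$, or equivalently to identical copies of it. A distribution of $(X,Y(0),Y(1))$ with observed part $p_w$, marginals $\pi_0,\pi_1$ and mass $t_w$ at $11$ exists if and only if (\ref{eq:natural}) holds for $w$ and $\lo_w\le t_w\le\up_w$. The inequalities (\ref{eq:cond}) add the requirement that $\lo_z\le t_w\le\up_z$ for $z\in S$. By Theorem \ref{thm:binary}, the $t_w$ therefore vary freely over the intervals
\[
\bigcap_{z\in S\cup\{w\}}[\lo_z,\up_z].
\]
When these intervals are non-empty, the range of $\pi_{AR}=\sum_wP(Z=w)\,t_w$ is (\ref{eq:AR}).

Assume (\ref{eq:natural}). In any one arm the missing potential outcome can be imputed so as to give the marginals $\pi_0,\pi_1$, and so $\lo_z\le\up_z$. The intervals are thus all non-empty if and only if $\lo_z\le\up_w$ for all $z\ne w$ of which at least one is in $S$. Each such condition consists of sixteen comparisons. Twelve of them also occur in $\lo_z\le\up_z$ or $\lo_w\le\up_w$, and the other four are (\ref{eq:pairs}).

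If $|S|\ge K-1$, then every pair of distinct levels meets $S$. The rectangle is then the one under (iii), and hence under (i). Suppose instead that $1,2\notin S$. Let $Y(0)$ be a fair bit independent of $Z$. Let $Y(1)=1-Y(0)$ in arm $2$ and $Y(1)=Y(0)$ elsewhere. Let $X=Y(0)$ in arms $1$ and $2$, and $X=0$ elsewhere. The conditions of Theorem \ref{thm:binary} hold, and $\pi_0=1/2$. But $v_1=1$ and $e_2=0$, so (i) would force $\pi_0=0$.\hfill$\Box$

\bigskip

When $S$ contains every level, Theorem \ref{thm:bounds} reduces to Theorems 1 and 2 of \citet{rr24}, and $P(Z)$ drops out of (\ref{eq:AR}). When $S$ is empty, the bounds on $\pi_0$ and $\pi_1$ are those of Robins and Manski. For every $S$ the two marginals are variation independent, so sharp bounds on the average causal effect $\pi_1-\pi_0$ follow by subtraction. In particular, with a binary instrument the bounds of \citet{bp} need only two of the four statements in (iii), namely $Z\ind X(1),Y(0)$ and $Z\ind X(1),Y(1)$.

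Two questions are not settled here. Theorem \ref{thm:main} determines the required order up to a factor depending on $K$, but not its exact growth in $K$. Also, Theorems \ref{thm:binary} and \ref{thm:bounds} do not describe the models given by unbalanced families.

\appendix

\section{Construction of the function $\psi$}\label{app:psi}

We adapt the dual polynomial of \citet{spalek}, which is supported on the squares together with the point $2$. Put $t_j=24j^2$ for $1\le j\le s$, so that $t_s=2n$. Let $\Lambda=\{0,1,2,t_1,\ldots,t_s\}$. Take $\psi$ to vanish off $\Lambda$, and on $\Lambda$ let
\[
\psi(t)\;\propto\;\prod_{t'\in\Lambda\setminus\{t\}}(t-t')^{-1},\qquad\text{scaled so that }\psi(0)=1 .
\]
These are the weights of a divided difference on $s+3$ points. They therefore annihilate every polynomial of degree at most $s+1$.

The second statement in (\ref{eq:psi}) follows from
\[
\psi(2)=\prod_{j=1}^s\Big(1-\frac1{12j^2}\Big)^{-1}\;\le\;\Big(1-\frac{\pi^2}{72}\Big)^{-1}\;<\;1.2 .
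\]
For the third, we compute
\[
|\psi(t_j)|=\frac2{(t_j-1)(t_j-2)}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac4{(t_j-1)(t_j-2)}\cdot\frac{(s!)^2}{(s-j)!\,(s+j)!},
\]
where $i$ runs over $1,\ldots,s$. The last fraction is at most $1$. Consequently
\[
\sum_{j=1}^s(t_j-1)|\psi(t_j)|\;\le\;\sum_{j\ge1}\frac4{24j^2-2}\;\le\;\frac4{22}\cdot\frac{\pi^2}6\;<\;0.3 .
\]

\end{document}
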